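# Minimax estimation of the mean of the squared functions for a nonparametric regression with short-range dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean $Q$ of the squared regression function is the numerator of the signal to noise ratio. Park (2009) estimated it with mean squared error $4\sigma^2Q/n+O(n^{-3/2})$, assuming an equally spaced design, a bounded second derivative and i.i.d. errors. We keep the design and allow correlated, nonstationary errors. Their covariance matrix has eigenvalues at most $\tau^2$, their third and fourth cumulants are summable, and their lag-$k$ covariances are bounded by a summable nonincreasing sequence $\gamma(k)$. For Hölder smoothness $\beta>0$ and $\gamma(k)=Mk^{-\alpha}$ with $\alpha>1$, the minimax excess of the mean squared error over $4\tau^2Q/n$ has order $n^{-4\alpha\beta/(\alpha+2\beta)}+n^{-8\beta/(4\beta+1)}$. It is $o(1/n)$ exactly when $1/(2\beta)+1/\alpha<2$, and it is $o(n^{-8/5})$ when $\beta=2$. On $L^2$-Hölder classes with $\beta<1/2$ we find the minimax risk with its exact constant for every positive $\gamma$ of the above kind. The estimators are tuned to the smoothness and the decay. We show that adaptation between a rougher mean and a slower decay is impossible.

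*Keywords:* Correlated errors, difference-based estimator, exact constant, mean of the squared functions, minimax risk, quadratic form.

## 1. Introduction

Suppose that responses are recorded at the points $x_i=i/n$ according to

$$Y_i=f(x_i)+W_i=f_i+W_i,\qquad i=1,\dots,n, \tag{1.1}$$

with an unknown function $f$ and errors of mean zero. The target is $Q=n^{-1}\sum_i f_i^2$.

For i.i.d. errors with variance $\sigma^2$, Park (2009) subtracted the variance estimator of Tong and Wang (2005), based on lags $1,\dots,m$, from $n^{-1}\sum_iY_i^2$. When $f''$ is bounded, his Theorem 3.1 with the optimal $m\asymp n^{1/2}$ gives

$$MSE=4\sigma^2Q/n+O(n^{-3/2}). \tag{1.2}$$

The printed formula also has a skewness term of order $1/n$. We omit it because the terms $A_4$ and $A_5$ in his appendix cancel to that order. Independence matters in (1.2). Lag one has weight of order $1/m$, so a single nonzero autocovariance can add a squared bias of order $1/n$.

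Much is known for independent errors, mostly for the companion problem of estimating $\sigma^2$. Hall and Marron (1990) obtained a remainder of order $n^{-8\beta/(4\beta+1)}$ for smoothness $\beta$. The same order is familiar for quadratic functionals in Gaussian models with a known noise level (Donoho and Nussbaum, 1990; Butucea and Méziani, 2011). Wang et al. (2008) showed that root-$n$ estimation on a grid stops at $\beta=1/4$. Later work treats efficiency (Tong et al., 2013) and random designs (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026).

For correlated errors, difference-based estimators are available under autoregression (Hall and Van Keilegom, 2003), under $m$-dependence (Tecuapetla-Gómez and Munk, 2017), and for the long-run variance (Chan, 2022). It is well known that trend and correlation can be mistaken for each other (Opsomer et al., 2001). We know of no result that gives the minimax price of this confusion for $Q$ or for the error variance.

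This paper determines that price under a bound on the covariances. In Park's smoothness class, the remainder in (1.2) is reduced even though independence is dropped. In general, the threshold $1/4$ is replaced by the curve $\beta=\alpha/(4\alpha-2)$. The term $n^{-8\beta/(4\beta+1)}$ is the classical one. The new contributions are the term due to dependence, its exact constant on $L^2$-Hölder classes with $\beta<1/2$, and the failure of adaptation.

Section 2 describes the model and two estimators, and Section 3 states the results. Section 4 evaluates them numerically and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. The model and the estimators

We identify $f$ with the vector $(f_1,\dots,f_n)^T$ and write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the operator norm, the Frobenius norm and the largest absolute entry. Constants $c,C>0$ do not depend on $n$.

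### 2.1. The classes of errors and functions

Fix $\tau,K>0$ and a nonincreasing summable sequence $\gamma(k)\ge0$, $k\ge1$. The class $\mathcal W(\gamma)$ consists of all error vectors with mean zero and finite fourth moments whose covariance matrix $\Gamma$ and cumulants satisfy

$$\|\Gamma\|\le\tau^2,\qquad |\Gamma_{ij}|\le\gamma(|i-j|)\quad(i\ne j), \tag{2.1}$$

$$\max_i\sum_{j,k}|\mathrm{cum}(W_i,W_j,W_k)|\le K,\qquad \max_i\sum_{j,k,l}|\mathrm{cum}(W_i,W_j,W_k,W_l)|\le K. \tag{2.2}$$

Stationarity and equal variances are not required. Park's errors belong to this class with $\tau^2=\sigma^2$, any $\gamma$ and a suitable $K$. A linear process with i.i.d. innovations having four moments and coefficients $O(k^{-\alpha})$, $\alpha>1$, belongs to it with $\gamma(k)=Mk^{-\alpha}$ and suitable constants.

For $\beta>0$ and $r=\lceil\beta\rceil$, let $\mathcal H(\beta,L)$ be the Hölder ball

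$$\sum_{j<r}\sup_x|f^{(j)}(x)|+\sup_{x\ne y}\frac{|f^{(r-1)}(x)-f^{(r-1)}(y)|}{|x-y|^{\beta-r+1}}\le L .$$

A bounded second derivative corresponds to $\beta=2$.

For $0<\beta<1/2$ we also use the $L^2$-Hölder class $\mathcal N(\beta,L,Q_0)$, where $L,Q_0>0$. It consists of the vectors with $Q\le Q_0$ and

$$\frac1n\sum_{i=1}^{n-k}(f_{i+k}-f_i)^2\le L^2(k/n)^{2\beta},\qquad 1\le k<n. \tag{2.3}$$

### 2.2. A quadratic estimator that omits short lags

Fix an integer $r\ge1$. There is $c_r\ge1$ such that, for every $s\ge r$, the projection onto polynomials of degree less than $r$ at $s$ equally spaced points has entries bounded by $c_r/s$. Fix an integer $\kappa\ge\max(r,16c_r^2)$.

Given an integer $b\ge1$ with $m=\kappa b\le n$, divide $\{1,\dots,n\}$ into consecutive blocks with sizes in $[m,2m)$. Let $H$ be the orthogonal projection onto the vectors that are polynomial of degree less than $r$ on each block. Let $\Pi$ set to zero all entries of a matrix except those with $i,j$ in the same block and $|i-j|<b$. Solve the linear equations

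$$\Lambda=\Pi\Lambda,\qquad \Pi\{(I-H)\Lambda(I-H)\}=\Pi H \tag{2.4}$$

for a symmetric matrix $\Lambda$, and define

$$A=H-(I-H)\Lambda(I-H),\qquad \tilde Q=Y^TAY/n. \tag{2.5}$$

Leaving out neighbours is borrowed from cross-validation with dependent errors (Chu and Marron, 1991). For $b=1$, equations of the form (2.4) go back to Rao (1970).

**Theorem 2.1** The equations (2.4) have a unique solution, and the following hold.

1. $A$ is symmetric and block diagonal, $\|A\|_\infty\le4c_r/m$, and $A_{ij}=0$ whenever $|i-j|<b$.
2. For every $f$, with $d=(I-H)f$,
$$\big|f^TAf-|f|^2\big|\le\tfrac54|d|^2,\qquad |Af|\le|f|,\qquad |Af-f|\le\tfrac54|d|.$$

### 2.3. A difference-based estimator on a narrow window of lags

For the class $\mathcal N(\beta,L,Q_0)$, put

$$e_n=\min_{k\ge1}\Big\{\gamma(k)+\tfrac14L^2(k/n)^{2\beta}\Big\}, \tag{2.6}$$

and let $t$ be a minimizing integer. With $w=\lceil t/\log(t+2)\rceil$ and $J=\{t,\dots,t+w-1\}$, define

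$$Q^*=\frac1n\sum_{i=1}^nY_i^2-\frac1{2nw}\sum_{k\in J}\sum_{i=1}^{n-k}(Y_{i+k}-Y_i)^2+\frac{L^2}4\Big(\frac tn\Big)^{2\beta}. \tag{2.7}$$

Apart from the divisor and the last term, this is an average of Park's lag-$k$ statistics. Hall and Van Keilegom (2003) also average over a range of long lags. Here the range is narrow, and the last term centres the interval of possible biases.

## 3. Asymptotic results

Let $\Theta(\beta,\alpha)$ be the product of $\mathcal H(\beta,L)$ and $\mathcal W(\gamma)$ with $\gamma(k)=Mk^{-\alpha}$, where $L,M>0$ and $\alpha>1$. Define

$$\psi_n(\beta,\alpha)=n^{-4\alpha\beta/(\alpha+2\beta)}+n^{-8\beta/(4\beta+1)},\qquad b_n=\max\big\{n^{2\beta/(\alpha+2\beta)},\ n^{(4\beta-1)/(4\beta+1)}\big\}.$$

Then $\psi_n=o(1/n)$ if and only if

$$\frac1{2\beta}+\frac1\alpha<2. \tag{3.1}$$

**Theorem 3.1** For every $f$ and all errors in $\mathcal W(\gamma)$,

$$\Big|MSE(\tilde Q)-\frac4{n^2}(Af)^T\Gamma(Af)\Big|\le C\Big\{\frac{|(I-H)f|^4}{n^2}+\gamma(b)^2+\frac{1+\sqrt Q}{nb}\Big\}, \tag{3.2}$$

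where $C$ depends only on $r,\kappa,\tau,K$. With $r=\lceil\beta\rceil$ and $b=\lceil b_n\rceil$, uniformly over $\Theta(\beta,\alpha)$ and for large $n$,

$$MSE(\tilde Q)\le\frac{4\tau^2Q}n+C\psi_n(\beta,\alpha). \tag{3.3}$$

If (3.1) holds, then also $MSE(\tilde Q)=4f^T\Gamma f/n^2+o(1/n)$ uniformly.

For $\beta=2$ the remainder in (3.3) is $o(n^{-8/5})$ for every $\alpha>1$. It is $O(n^{-16/9})$ for $\alpha\ge8/7$, and hence for i.i.d. errors. Thus (3.3) weakens the assumptions of (1.2) and reduces its remainder.

To compare with all estimators $T$, define the minimax risk and the minimax excess risk of a model $\Theta$ by

$$\mathcal R_n(\Theta)=\inf_T\sup_\Theta E(T-Q)^2,\qquad \mathcal E_n(\Theta)=\inf_T\sup_\Theta\Big\{E(T-Q)^2-\frac{4\tau^2Q}n\Big\}.$$

**Theorem 3.2** For all $\beta>0$ and $\alpha>1$,

$$\mathcal E_n(\Theta(\beta,\alpha))\asymp\psi_n(\beta,\alpha).$$

The lower bound remains true when the errors are known to be stationary and Gaussian.

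**Corollary 3.1** Let all smoothness indices be positive and all decay exponents exceed one.

1. The minimax excess risk over $\Theta(\beta_1,\alpha_1)\cup\Theta(\beta_2,\alpha_2)$ has order $\psi_n(\beta_1\wedge\beta_2,\alpha_1\wedge\alpha_2)$.
2. The minimax mean squared error for the average error variance $\bar\sigma^2=\mathrm{tr}(\Gamma)/n$ over $\Theta(\beta,\alpha)$ has order $n^{-1}+n^{-4\alpha\beta/(\alpha+2\beta)}$.

By the first part, adaptation can fail at a polynomial cost. The pairs $(\beta,\alpha)=(1/3,3)$ and $(2,3/2)$ both satisfy (3.1). Yet every estimator has worst-case risk at least $cn^{-12/13}$ on one of these two models. The second part extends to dependent errors the rate $n^{-1}+n^{-4\beta}$ of Wang et al. (2008).

Condition (3.1) can fail only when $\beta<1/2$. In that range we obtain the exact risk on the $L^2$-Hölder class, for a general envelope $\gamma$.

**Theorem 3.3** Let $0<\beta<1/2$, let $\gamma$ be positive, nonincreasing and summable, and let $\Theta=\mathcal N(\beta,L,Q_0)\times\mathcal W(\gamma)$. Then

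$$\mathcal R_n(\Theta)=(1+o(1))\Big\{\frac{4\tau^2Q_0}n+e_n^2\Big\}. \tag{3.4}$$

If $\gamma(k)=Mk^{-\alpha}$ with $\alpha>1$ and $\alpha(4\beta-1)<4\beta$, then in addition

$$\mathcal E_n(\Theta)=(1+o(1))\,e_n^2. \tag{3.5}$$

The estimator $Q^*$ attains both (3.4) and (3.5). Both lower bounds remain true for stationary Gaussian errors.

Minimizing in (2.6) gives, for $\gamma(k)=Mk^{-\alpha}$,

$$e_n\sim\frac{(\alpha+2\beta)M}{2\beta}\Big(\frac{\beta L^2}{2\alpha M}\Big)^{\alpha/(\alpha+2\beta)}n^{-2\alpha\beta/(\alpha+2\beta)}. \tag{3.6}$$

For $\gamma(k)=Me^{-\lambda k}$ it gives $e_n\sim\frac14L^2\{2\beta\log n/(\lambda n)\}^{2\beta}$.

## 4. A numerical illustration

Table 4.1 lists the exponent $p$ for which $\psi_n\asymp n^{-p}$. The entries are computed from Theorem 3.2, and no simulation is involved. The excess risk is negligible when $p>1$. Park's exponent is $1.5$, for $\beta=2$ and i.i.d. errors.

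**Table 4.1** Exponent of the minimax excess risk

| | $\alpha=1.1$ | $\alpha=1.5$ | $\alpha=2$ | $\alpha=3$ | $\alpha\to\infty$ |
|---|---|---|---|---|---|
| $\beta=1/4$ | 0.688 | 0.750 | 0.800 | 0.857 | 1.000 |
| $\beta=1/3$ | 0.830 | 0.923 | 1.000 | 1.091 | 1.143 |
| $\beta=1/2$ | 1.048 | 1.200 | 1.333 | 1.333 | 1.333 |
| $\beta=1$ | 1.419 | 1.600 | 1.600 | 1.600 | 1.600 |
| $\beta=2$ | 1.725 | 1.778 | 1.778 | 1.778 | 1.778 |

The pair $(\beta,\alpha)=(1/3,2)$ lies on the boundary of (3.1). For the model of Theorem 3.3, formulas (3.4) and (3.6) give

$$n\mathcal R_n\longrightarrow4\tau^2Q_0+\frac2{3\sqrt3}M^{1/2}L^3 .$$

The root-$n$ rate survives on the boundary, but the constant increases. At $\beta=1/4$, even an exponential envelope gives $n\mathcal R_n\asymp\log n$.

## 5. Discussion

Products of observations at short lags are biased by correlation, and products at long lags are biased by variation in $f$. Theorem 3.3 shows that, on the $L^2$-Hölder class, no estimator improves asymptotically on the best compromise between these two biases.

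The exact constant is proved only for that class and for $\beta<1/2$. On ordinary Hölder balls we determine the order of the excess risk. Long memory and unequally spaced designs are not covered. The constant $4\tau^2Q_0$ is a worst-case constant over a class containing Gaussian errors. We do not claim that the leading term is optimal at a particular non-Gaussian law; see Schick (1993) and Pastukhova (2004) for that question with independent errors.

## APPENDIX

### *Proofs*

*Quadratic form (Theorem 2.1).* We first justify the constant $c_r$. For each $s\ge r$, the quantities $\sup_{[0,1]}p^2$ and $s^{-1}\sum_{i\le s}p(i/s)^2$ are comparable on polynomials $p$ of degree less than $r$. The constant is uniform in $s$, because the Riemann sums converge uniformly on the unit sphere of this finite-dimensional space. This bounds the diagonal of the projection by $c_r/s$, and Cauchy–Schwarz bounds the other entries. Hence $\|H\|_\infty\le c_r/m$.

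On symmetric matrices with $\Lambda=\Pi\Lambda$, equation (2.4) reads

$$\Lambda=\Pi H+\Pi(H\Lambda+\Lambda H-H\Lambda H).$$

Each row of $\Lambda$ has fewer than $2b$ nonzero entries, and each row of $H$ has fewer than $2m$. Therefore

$$\|H\Lambda+\Lambda H-H\Lambda H\|_\infty\le(4c_r+4c_r^2)\frac bm\|\Lambda\|_\infty\le\tfrac12\|\Lambda\|_\infty .$$

By contraction there is a unique solution, and $\|\Lambda\|_\infty\le2c_r/m$. It follows that $\|A\|_\infty\le4c_r/m$ and $\|\Lambda\|\le2b\|\Lambda\|_\infty\le1/4$. The matrix $A$ is block diagonal and $\Pi A=0$, which proves part 1.

Part 2 follows from

$$f^TAf=|f|^2-|d|^2-d^T\Lambda d,\qquad Af=Hf-(I-H)\Lambda d,$$

since the two terms in $Af$ are orthogonal and $|f|^2=|Hf|^2+|d|^2$. $\square$

*Moments of a quadratic form.* Let $B$ be symmetric and $g=Bf$. Then $E(Y^TBY)=f^TBf+\mathrm{tr}(B\Gamma)$ and

$$\mathrm{var}(Y^TBY)=4g^T\Gamma g+4\,\mathrm{cov}(g^TW,W^TBW)+\mathrm{var}(W^TBW). \tag{A.1}$$

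For any vector $g$, condition (2.2) gives

$$|\mathrm{cov}(g^TW,W^TBW)|=\Big|\sum_{i,j,k}g_iB_{jk}\,\mathrm{cum}(W_i,W_j,W_k)\Big|\le K\sqrt n\,|g|\,\|B\|_\infty. \tag{A.2}$$

Using $2|B_{ij}B_{kl}|\le B_{ij}^2+B_{kl}^2$, we also obtain

$$\mathrm{var}(W^TBW)=2\,\mathrm{tr}(B\Gamma B\Gamma)+\sum_{i,j,k,l}B_{ij}B_{kl}\,\mathrm{cum}(W_i,W_j,W_k,W_l)\le(2\tau^4+K)\|B\|_F^2. \tag{A.3}$$

*Asymptotic bias and variance (Theorem 3.1).* By Theorem 2.1, the rows of $A$ have bounded absolute sums and $A$ vanishes at lags below $b$. Thus

$$|E\tilde Q-Q|\le\frac{5|d|^2}{4n}+C\gamma(b).$$

Moreover $\|A\|_\infty\le C/b$, $\|A\|_F^2\le Cn/b$ and $|Af|\le\sqrt{nQ}$. Substitution into (A.1)–(A.3) gives (3.2).

On $\mathcal H(\beta,L)$, Taylor's theorem on each block gives $|d|^2/n\le C(b/n)^{2\beta}$. Write $b'=n^{2\beta/(\alpha+2\beta)}$ and $b''=n^{(4\beta-1)/(4\beta+1)}$. Then

$$(b'/n)^{4\beta}=(b')^{-2\alpha}=n^{-4\alpha\beta/(\alpha+2\beta)},\qquad (b''/n)^{4\beta}=(nb'')^{-1}=n^{-8\beta/(4\beta+1)}. \tag{A.4}$$

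For $b=\lceil b_n\rceil$, the right side of (3.2) is therefore $O(\psi_n)$. Since $(Af)^T\Gamma(Af)\le n\tau^2Q$, this proves (3.3). The last assertion follows from

$$|(Af)^T\Gamma(Af)-f^T\Gamma f|\le\tfrac52\tau^2|d|\,|f|=o(n).\qquad\square$$

*Lower bound on Hölder balls (Theorem 3.2).* The upper bound is (3.3). For the lower bound we use the moment-matching idea of Wang et al. (2008). We combine it with a band-limited kernel, so that the random mean imitates stationary correlation.

Choose a real Schwartz function $\phi$ with $\int\phi^2=1$ whose Fourier transform has compact support in $(-\pi,\pi)$. The Fourier transform of $u\mapsto\phi(x-u)\phi(y-u)$ is supported in $(-2\pi,2\pi)$. Poisson summation then gives

$$\sum_{l\in\mathbb Z}\phi(x-l)\phi(y-l)=\int\phi(x-u)\phi(y-u)\,du=:\Phi(x-y),$$

where $\Phi$ is a Schwartz function and $\Phi(0)=1$.

Put $b=b_n$ and $\rho=\eta(b/n)^\beta$ with $0<\eta\le1$. By (A.4), $\rho^2b=\eta^2b^{1-\alpha}$ if $b=b'$, and $\rho^2b=\eta^2(b/n)^{1/2}$ if $b=b''$. In both cases $\rho^2b\le n^{-c_0}$ for some $c_0>0$ not depending on $\eta$.

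Fix an integer $q\ge4$ with $c_0(q-1)/2>1$. Let $\xi_l$ be bounded i.i.d. variables whose first $q$ moments are those of $N(0,1)$; Gauss–Hermite quadrature provides such a law. Define

$$F(x)=\rho\sum_l\xi_l\,\phi(nx/b-l).$$

Then $\sup|F^{(j)}|\le C\rho(n/b)^j$ for $0\le j\le\lceil\beta\rceil$. Interpolating between the last two of these bounds shows that $F\in\mathcal H(\beta,L)$ for every realization, once $\eta$ is small.

The covariance matrix of $(F(x_i))_{i\le n}$ is $\Sigma_{ij}=\rho^2\Phi((i-j)/b)$. It satisfies

$$\|\Sigma\|\le C\rho^2b\to0,\qquad \|\Sigma\|_F^2\le Cnb\rho^4 .$$

Since four moments match, $Q(F)$ has mean $\rho^2$ and variance $2\|\Sigma\|_F^2/n^2=o(\rho^4)$.

Let $\sigma^2=\tau^2/2$, and let $Z\sim N(0,\sigma^2I)$ be independent of $F$. Denote the law of $F+Z$ by $P_1$. We claim that

$$TV\{P_1,\ N(0,\sigma^2I+\Sigma)\}\to0. \tag{A.5}$$

Write $F=\sum_l\xi_lu_l$ with $u_l=(\rho\phi(i/b-l))_{i\le n}$. Then $\sum_l|u_l|^2=n\rho^2$ and $\max_l|u_l|^2\le C\rho^2b$.

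If $\xi'\sim N(0,1)$, the laws of $Z+\xi_lu_l$ and $Z+\xi'u_l$ differ only in the direction $u_l$. Taylor expansion in $L^1$ of the univariate normal density, together with moment matching, bounds their distance by $C|u_l|^{q+1}$. Adding an independent vector does not increase total variation. We may therefore replace the $\xi_l$ by independent normal variables one at a time. The tails of both series tend to zero in probability, so convolution with $Z$ justifies passing to the limit. The distance in (A.5) is thus at most

$$C\sum_l|u_l|^{q+1}\le Cn\rho^2(\rho^2b)^{(q-1)/2}\to0 .$$

Now choose a law $P_0$ under which $f=0$.

- If $b=b'$, take $P_0=N(0,\sigma^2I+\Sigma)$. Since $\rho^2=\eta^2b^{-\alpha}$ and $|\Phi(x)|\le C|x|^{-\alpha}$, we have $|\Sigma_{ij}|\le C\eta^2|i-j|^{-\alpha}$ for $i\neq j$. These stationary Gaussian errors belong to $\mathcal W(\gamma)$ for small $\eta$ and large $n$.
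- If $b=b''$, take $P_0=N(0,\sigma^2I)$. The Kullback–Leibler divergence of $N(0,\sigma^2I+\Sigma)$ from $P_0$ is at most $\|\Sigma\|_F^2/(4\sigma^4)\le C\eta^4$.

By (A.5) and Pinsker's inequality, in either case $TV(P_0,P_1)\le1/4$ for small $\eta$ and large $n$. Also $Q(F)\ge\rho^2/2$ with probability tending to one. Hence every estimator satisfies

$$E_0T^2+E_1\{T-Q(F)\}^2\ge\frac{\rho^4}{16}\big\{P_0(T\ge\rho^2/4)+P_1(T<\rho^2/4)-o(1)\big\}\ge\frac{\rho^4}{32}.$$

The term subtracted in $\mathcal E_n$ is zero under $P_0$. Under the prior its mean is $4\tau^2\rho^2/n=o(\rho^4)$, because $\rho^2\ge\eta^2n^{-4\beta/(4\beta+1)}$. Finally, $\rho^4\ge\eta^4\psi_n/2$ by (A.4). $\square$

*Adaptation and the error variance (Corollary 3.1).* The union in part 1 lies in $\Theta(\beta_1\wedge\beta_2,\alpha_1\wedge\alpha_2)$ after enlarging $L$, which gives the upper bound. For the lower bound, run the preceding construction with these minimal exponents. The law $P_0$ has $f=0$, so it belongs to the model with the smaller $\alpha$. The laws mixed in $P_1$ have i.i.d. errors, so they belong to the model with the smaller $\beta$.

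For part 2, (A.1) and (A.3) with $B=I$, and Cauchy–Schwarz, give

$$E\big(|Y|^2/n-Q-\bar\sigma^2\big)^2\le C/n .$$

Subtracting an estimator of either $Q$ or $\bar\sigma^2$ from $|Y|^2/n$ therefore gives an estimator of the other. Its risk is at most twice the original risk plus $C/n$.

The minimax risk for $\bar\sigma^2$ is at least $c/n$, by the submodel with $f=0$ and i.i.d. normal errors. Theorems 3.1 and 3.2 now show that it has order $n^{-1}+\psi_n$. The second term of $\psi_n$ is at most $1/n$ when $\beta\ge1/4$, and at most the first term when $\beta<1/4$. $\square$

*Exact risk: preliminaries (Theorem 3.3).* Taking $k=\lceil\sqrt n\rceil$ in (2.6) shows that $e_n\to0$. Since $0<\gamma(t)\le e_n$, we have $t\to\infty$. Hence $w\to\infty$ and $w/t\to0$.

Define $u\ge t$ by $e_n=\frac14L^2(u/n)^{2\beta}$. Applying (2.6) at $k=\lfloor u/2\rfloor$ gives $\gamma(k)\ge(1-2^{-2\beta})e_n$. A summable nonincreasing sequence satisfies $k\gamma(k)\to0$, so $ue_n\to0$. As $2\beta<1$, we obtain

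$$ue_n\to0,\qquad t\le u=o(\sqrt n),\qquad t/n=o(e_n),\qquad ne_n\to\infty. \tag{A.6}$$

*Exact risk: upper bound.* Let $D_k$ be the $(n-k)\times n$ matrix of lag-$k$ differences, and put

$$B=I-\frac1{2w}\sum_{k\in J}D_k^TD_k,\qquad\text{so that}\qquad Q^*=\frac{Y^TBY}n+\frac{L^2}4\Big(\frac tn\Big)^{2\beta}.$$

Since $\|D_k\|\le2$, we have $\|B\|\le1$. The off-diagonal entries of $B$ equal $1/(2w)$ at lags in $J$ and vanish elsewhere. The diagonal entries lie in $[0,1]$, and at most $4t$ of them are nonzero. By (2.1) and (2.3),

$$0\le Q-\frac{f^TBf}n\le\frac{L^2}2\Big(\frac{t+w}n\Big)^{2\beta},\qquad \frac{|\mathrm{tr}(B\Gamma)|}n\le\gamma(t)+\frac{4\tau^2t}n .$$

With (A.6), these bounds give $|EQ^*-Q|\le(1+o(1))e_n$ uniformly.

In (A.1) we have $g^T\Gamma g\le n\tau^2Q$ and $\|B\|_F^2\le C(n/w+t)$. For the covariance term, apply (A.2) to the off-diagonal part of $B$, and apply Cauchy–Schwarz and (A.3) to its diagonal part. The result is

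$$MSE(Q^*)\le\frac{4\tau^2Q}n+(1+o(1))e_n^2+C\Big\{\frac1{nw}+\frac1n\sqrt{\frac tn}\Big\}. \tag{A.7}$$

The last term is $o(1/n)$, which proves the upper bound in (3.4).

For (3.5), put $x=t/n$. Here $t\asymp n^{2\beta/(\alpha+2\beta)}$ and $e_n^2\asymp x^{4\beta}$. The condition $\alpha(4\beta-1)<4\beta$ says that $n^2x^{4\beta+1}$ grows like a positive power of $n$. This gives $1/(nw)=o(e_n^2)$. Since $8\beta-1<4\beta+1$, it also gives $n^2x^{8\beta-1}\to\infty$, that is, $\sqrt x/n=o(e_n^2)$. Thus (A.7) proves the upper bound in (3.5).

*Exact risk: lower bound.* As in the modulus of continuity method of Donoho and Liu (1991), we construct two explanations of the data whose targets are as far apart as possible. Fix $0<\epsilon<1$ and put

$$h(k)=(1-\epsilon)\Big\{2e_n-\tfrac12L^2(|k|/n)^{2\beta}\Big\}_+ .$$

As a function of real $k$, $h$ is even and continuous, and it vanishes outside $[-u,u]$. It is convex and nonincreasing on $[0,\infty)$ because $2\beta<1$. By Pólya's criterion (Pólya, 1949), such a function is positive definite. By (2.6),

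$$0\le h(k)\le2\gamma(k)\qquad\text{for all integers }k\ge1 .$$

Let $\Sigma=(h(i-j))_{i,j\le n}$ and $\lambda_n=\sum_{k\in\mathbb Z}h(k)$. Then $\|\Sigma\|\le\lambda_n\le Cue_n\to0$. For large $n$, the two matrices

$$\Gamma_\pm=(\tau^2-\lambda_n)I\pm\Sigma/2$$

are therefore covariance matrices of stationary Gaussian errors in $\mathcal W(\gamma)$.

Let $G\sim N(0,\Sigma)$. Independently, let $\mu$ have a fixed smooth density with finite Fisher information, supported in $[(1-\epsilon)\sqrt{Q_0},(1-\epsilon/2)\sqrt{Q_0}]$. Consider two models, with errors independent of $(\mu,G)$:

$$\text{(a)}\quad f=\mu\mathbf 1,\ \ W\sim N(0,\Gamma_+);\qquad\qquad\text{(b)}\quad f=\mu\mathbf 1+G,\ \ W\sim N(0,\Gamma_-).$$

In both, $Y$ given $\mu$ has law $N(\mu\mathbf 1,\Gamma_+)$.

We check that the mean in (b) lies in $\mathcal N(\beta,L,Q_0)$ with high probability. Each coordinate of $D_kG$ has variance

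$$2\{h(0)-h(k)\}\le\nu_k:=(1-\epsilon)L^2(k/n)^{2\beta}.$$

Each row of the covariance matrix of $D_kG$ has at most $3(2u+1)$ nonzero entries, all bounded by $\nu_k$. Its operator norm is thus at most $Cu\nu_k$.

A centred Gaussian vector $X$ with covariance $S$ satisfies

$$P\big(|X|>\sqrt{\mathrm{tr}S}+y\big)\le\exp\{-y^2/(2\|S\|)\}.$$

Hence (2.3) fails at a given $k$ with probability at most $e^{-cn/u}$. The same inequality gives $P(|G|^2/n>2h(0))\le e^{-cn/u}$, and $h(0)\to0$. By (A.6) and a union bound, for large $n$ the mean in (b) lies outside the class with probability at most $ne^{-c\sqrt n}$.

We may assume $0\le T\le Q_0$, since truncation reduces the risk at every point of the model. By Cauchy–Schwarz, the exceptional event then contributes $O(n^{-3})$ to the average risk in (b).

The target is $\mu^2$ in (a). In (b) it is $\mu^2+h(0)+\zeta$, where

$$\zeta=2\mu\,\mathbf 1^TG/n+|G|^2/n-h(0),$$

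$$E\zeta^2\le\frac{4\lambda_nE\mu^2}n+\frac{2\|\Sigma\|_F^2}{n^2}=E\mu^2\cdot o(1/n)+o(e_n^2). \tag{A.8}$$

Let $R$ be the maximal risk of $T$ over the stationary Gaussian part of $\Theta$. The pair $(\mu,Y)$ has the same law in (a) and (b). Minkowski's inequality therefore gives

$$\begin{aligned}\Big[\{R+O(n^{-3})\}^{1/2}+(E\zeta^2)^{1/2}\Big]^2&\ge\tfrac12E(T-\mu^2)^2+\tfrac12E\{T-\mu^2-h(0)\}^2\\&=E\{T-h(0)/2-\mu^2\}^2+(1-\epsilon)^2e_n^2 .\end{aligned} \tag{A.9}$$

The Fisher information for $\mu$ is $\mathbf 1^T\Gamma_+^{-1}\mathbf 1\le n/(\tau^2-\lambda_n)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\mu^2$ below by $(2E\mu)^2$ divided by the sum of this information and that of the prior. Consequently,

$$E\{T-h(0)/2-\mu^2\}^2\ge(1-o(1))\frac{4\tau^2(1-\epsilon)^2Q_0}n .$$

Combining this with (A.8) and (A.9), and letting $\epsilon\downarrow0$, proves the lower bound in (3.4).

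For (3.5), repeat the argument with $\mu=0$, and let $R\ge0$ be the maximal excess risk of $T$. The subtracted term is zero in (a). In (b) it has mean $4\tau^2h(0)/n=o(e_n^2)$, by (A.6). Thus (A.9) holds with $R+o(e_n^2)$ in place of $R$, and now $E\zeta^2=o(e_n^2)$. It follows that $R\ge\{(1-\epsilon)^2-o(1)\}e_n^2$. Letting $\epsilon\downarrow0$ completes the proof. $\square$

## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Butucea, C. and Méziani, K. (2011). Quadratic functional estimation in inverse problems. *Statistical Methodology*, **8**, 31-41.
- Chan, K. W. (2022). Optimal difference-based variance estimators in time series: A general framework. *Annals of Statistics*, **50**, 1376-1400.
- Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Annals of Statistics*, **19**, 1906-1918.
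- Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, **19**, 668-701.
- Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, **6**, 290-323.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59-79.
- Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika*, **77**, 415-419.
- Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *Journal of the Royal Statistical Society: Series B*, **65**, 443-456.
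- Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statistical Science*, **16**, 134-153.
- Park, C. G. (2009). An estimator of the mean of the squared functions for a nonparametric regression. *Journal of the Korean Data & Information Science Society*, **20**.
- Pastukhova, Yu. I. (2004). Asymptotically efficient estimation of smooth functionals of the regression function for a known distribution of the observation noise. *Problems of Information Transmission*, **40**, 365-378.
- Pólya, G. (1949). Remarks on characteristic functions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 115-123.
- Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association*, **65**, 161-172.
- Schick, A. (1993). On efficient estimation in regression models. *Annals of Statistics*, **21**, 1486-1521.
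- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, **48**, 3589-3618.
- Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and m-dependent errors: A difference-based approach. *Scandinavian Journal of Statistics*, **44**, 346-368.
- Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli*, **19**, 1839-1854.
- Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika*, **92**, 821-830.
- Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646-664.
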